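\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathrm{er}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\avg}{\operatorname{avg}}
\DeclareMathOperator*{\E}{\mathbf E}
\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}{\textsc{Multiscale Boost}}

\begin{document}
\title{Multiaccuracy with Few Audits:\\ The Tradeoff between Auditor Calls, Samples and Initial Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor that is accurate overall may still be biased on subpopulations. Kim, Ghorbani and Zou showed that a black-box predictor with cross-entropy loss $\ell$ can be made $\alpha$-multiaccurate, for a class of dimension $d$, with $O(\ell/\alpha^2)$ calls to an auditor and $\tilde O(\ell d/\alpha^4)$ samples. Later methods need fewer samples, but their number of calls is still at least quadratic in $1/\alpha$.

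We reduce both quantities at once. Suppose the initial predictor has classification error at most $\kappa$ and the class has dual shatter function $O(k^s)$, as every VC class does for some $s$. From any $m\ge\tilde\Omega(d/\alpha^2)$ samples, our algorithm, \alg, produces a deterministic $\alpha$-multiaccurate predictor with
\[
\tilde O\Bigl(\frac{\kappa}{\alpha}+\frac{\kappa^2}{\alpha^2}\,(\kappa m)^{-1/s}\Bigr)
\]
calls. Nothing is assumed about how the labels relate to the class. For every integer $s$, we prove that this dependence on $\kappa$, $\alpha$ and $m$ is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

A classifier with a low error rate can make most of its mistakes on a few groups of people, and its users are often unable to retrain it. Multiaccuracy \cite{HKRR,KGZ} offers them a remedy. A learning algorithm, the \emph{auditor}, searches a class $\C$ for a test on which the predictions are biased. The predictions are corrected, and the search is repeated until no test shows bias above $\alpha$.

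This process consumes labeled samples and auditor calls. Each call solves a learning problem and adds a component to the final model. The main theorem of Kim, Ghorbani and Zou \cite[Theorem 2]{KGZ} bounds the two costs by
\[
T=O(\ell/\alpha^2)\quad\text{calls and}\quad m=\tilde O\bigl(T\cdot(d+\log(1/\delta))/\alpha^2\bigr)\quad\text{samples},
\]
where $\ell$ is the initial cross-entropy loss, $d$ is the dimension of $\C$, and $\delta$ is the failure probability. For Boolean classes, recent oracle-efficient online learners \cite{BH,Oko} bring the sample size down to $\tilde O(d/\alpha^2)$, at the price of one call per sample. For weak-to-strong boosting, Alon, Gonen, Hazan and Moran \cite{AGHM} showed that a quadratic number of calls is unnecessary over VC classes. Their argument needs labels that the class can fit perfectly, which post-processing cannot assume.

\paragraph{Our contributions}
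We determine how many calls post-processing needs as a function of the accuracy $\alpha$, the sample size $m$, and the initial classification error $\kappa\le\ell/\ln2$. Suppose that any $k$ level sets of functions in $\C$ cut the domain into at most $\pi(k)$ cells. Theorem~\ref{thm:main} shows that, once $m\ge\tilde\Omega(d/\alpha^2)$,
\[
T=\tilde O\Bigl(\frac{\kappa^2}{k\alpha^2}\Bigr)\text{ calls suffice whenever }k\le\kappa/\alpha\text{ and }\pi(k)\le\kappa m .
\]
The value $k=1$ is available for every class of pseudo-dimension $d$. It already removes the factor $T$ from the sample bound of \cite{KGZ} and replaces $\ell$ by $\kappa^2$. Larger values of $k$ lower the exponent of $1/\alpha$. Theorem~\ref{thm:lower} gives a matching lower bound when $\pi(k)=O(k^s)$.

Table~\ref{tab} compares the bounds. For halfspaces in $\mathbb R^s$ the exponent is $s$. In the plane, for example, $\tilde O(1/\alpha)$ calls and $\tilde O(1/\alpha^2)$ samples suffice simultaneously.

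\begin{table}[h]
\centering
\begin{tabular}{lcc}
 & \textbf{Calls} & \textbf{Samples}\\ \hline\hline
\textsc{Multiaccuracy Boost} \cite{KGZ} & $\alpha^{-2}$ & $\alpha^{-4}$\\
Online-to-batch conversion of \cite{BH,Oko} & $\alpha^{-2}$ & $\alpha^{-2}$\\ \hline
This paper, fewest samples & $\alpha^{-2+2/s}$ & $\alpha^{-2}$\\
This paper, fewest calls & $\alpha^{-1}$ & $\alpha^{-s}$\\
This paper, upper and lower bound & $\alpha^{-1}+\alpha^{-2}m^{-1/s}$ & any $m\ge\alpha^{-2}$
\end{tabular}
\caption{\textbf{The cost of multiaccuracy} for constant initial error, constant dimension and $\pi(k)=O(k^s)$ with $s\ge2$. Logarithmic factors are omitted.}
\label{tab}
\end{table}

\section{Setting and auditing}

\paragraph{High-level setting.}
Examples $(x,y)\in\X\times\{0,1\}$ come from an unknown distribution $\D$, and $y$ need not be a function of $x$. We receive $m$ independent examples and black-box access to $f_0:\X\to[0,1]$. Write $\X_1=\{f_0>1/2\}$ and $\X_0=\X\setminus\X_1$. Let $\bar f_0$ be the indicator of $\X_1$, and let $\er(f_0)=\Pr[\bar f_0(x)\ne y]$. A misclassified example has cross-entropy loss at least $\ln2$, so $\er(f_0)\le\ell/\ln 2$.

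\begin{definition}[Multiaccuracy \cite{HKRR,KGZ}]
For $\C\subseteq[-1,1]^\X$, a predictor $f:\X\to[0,1]$ is $(\C,\alpha)$-multiaccurate if $\E_\D[c(x)(f(x)-y)]\le\alpha$ for every $c\in\C$.
\end{definition}

The algorithm is given a bound $\kappa\ge\er(f_0)$. We take $\alpha\le\kappa\le1$, because $\bar f_0$ is itself multiaccurate when $\er(f_0)\le\alpha$.

\paragraph{Additional notation.}
We write $\chi_S$ for the indicator of $S$, and $a_+=\max(a,0)$, $a_-=\max(-a,0)$. The integral of $F$ against a measure $P$ is $PF$. The usual measurability conditions are assumed.

\subsection{The size of a class}
Let $d\ge1$ bound the \emph{pseudo-dimension} of $\C$, that is, the VC dimension of the sets $\{(x,\theta):c(x)\ge\theta\}$. This is the VC dimension for a Boolean class, and it is at most $\log_2|\C|$ for a finite one.

A \emph{level set} is a set $\{x:c(x)\ge\theta\}$ with $c\in\C$. A function $\pi$ is a \emph{dual shatter bound} for $\C$ if any $k$ level sets generate a partition with at most $\pi(k)$ nonempty cells, and $\pi(k)/k$ is nondecreasing. Every class admits $\pi(k)=2^k$. Halfspaces in $\mathbb R^s$ admit $2k^s$, and axis-parallel boxes in $\mathbb R^s$ admit $(3k)^s$. By Sauer's lemma, every Boolean class admits $2k^s$ for any $s\ge1$ that bounds its dual VC dimension. That dimension is less than $2^{d+1}$ \cite{Ass}.

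\subsection{Access to the class}
\begin{definition}[Auditor]
An $\eps$-auditor for $\C$ receives a finite list of pairs $(x_i,r_i)\in\X\times[-1,1]$. It returns $c\in\C$ whose average of $c(x_i)r_i$ is within $\eps$ of the supremum over $\C$. Its answers may depend on all its queries so far and on its own coins.
\end{definition}
A proper agnostic learner for $\C$ gives such an auditor, with arbitrarily small failure probability, when run on random draws from the list. This uses no new samples from $\D$. The post-processor may evaluate returned functions anywhere, and it has no other access to $\C$. The final predictor may not call the auditor.

\section{Post-processing with few audits}

The saving comes from the fact that most hypotheses returned by the auditor are nearly constant on the cells cut out by earlier ones. If we match the label means on those cells, only the small remainder of a new hypothesis needs correcting, and each call makes more progress.

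The difficulty is statistical. To reach the optimal tradeoff, we must use almost as many cells as there are mistakes in the sample. The empirical cell means then have noise far above $\alpha$, and clipping predictions to $[0,1]$ can turn this noise into bias. \alg\ addresses this in three ways. It uses a hierarchy of partitions and trusts the finer ones less. It treats a new input symmetrically with the stored inputs, so that generalization is paid for per auditor answer and not per cell. Finally, it removes the remaining bias with logarithmically many fresh batches.

\paragraph{Predicting the mistakes.}
Let $\sigma=1-2\bar f_0$ and $e=|y-\bar f_0(x)|$. We learn $g:\X\to[0,1]$ and output $f=\bar f_0+\sigma g$. Then $f$ takes values in $[0,1]$ and $f-y=\sigma(g-e)$. Let $k$ be the largest integer in $[1,\kappa/\alpha]$ with $\pi(k)\le\kappa m$, or $k=1$ if there is none. Set
\[
\Lambda=\lceil3\log_2m\rceil,\qquad \eps=\frac1{\lceil100\Lambda/\alpha\rceil},\qquad n=\Bigl\lfloor\frac m{\Lambda+3}\Bigr\rfloor,\qquad W=3200\,\kappa\Lambda^3 .
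\]
Let $J$ be the largest nonnegative integer with $2^J\Lambda^4\le k$, or $J=0$ if there is none.

We round each $c\in\C$ down to a multiple of $\eps$ and multiply by $\sigma$. From now on, a \emph{test} is a function
\begin{equation}\label{eq:test}
h=\sigma\cdot\Bigl(-1+\eps\sum_{i=1}^{2/\eps}\chi_{\{c\ge-1+i\eps\}}\Bigr),\qquad c\in\C,
\end{equation}
and the sets in this sum are its level sets. For labels $r\in[-1,1]$, one call to an $\eps$-auditor with labels $\sigma r$ finds a test that maximizes the average of $hr$ to within $3\eps$.

\paragraph{The convex programs.}
Split the data into a reference batch of size $n$, a stream $x_1,\dots,x_{2n}$, and $\Lambda$ further batches of size $n$. Let $Q$ be the empirical distribution of the reference batch, and $P_t$ that of the first $t$ stream examples. Throughout, $t$ ranges over $n+1,\dots,2n$, and $\avg_t$ averages over this range.

A \emph{transcript} $\tau$ consists of a list $\HH$ of tests and lists $\LL_1,\dots,\LL_J$ of level sets. Its total length is $|\tau|$. Let $\Pi_j$ be the partition generated by $\X_1$ and the sets in $\LL_1,\dots,\LL_j$. Put $\phi(a,b)=a\ln(a/b)-a+b$, with $\phi(0,b)=b$. For a vector $g\in[0,1]^t$ of values on the first $t$ stream points, define
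\[
R_t(g)=P_t\,\phi(g,\kappa)+\sum_{j=1}^J2^{J-j}\sum_{A\in\Pi_j}\phi\Bigl(P_t(g\chi_A),\ Q(e\chi_A)+\frac{P_t(A)}n\Bigr).
\]
Let $g_t$ solve
\begin{equation}\label{eq:program}
\min_{g\in[0,1]^t}R_t(g)\quad\text{subject to}\quad P_tg\le2\kappa,\qquad P_t(hg)\le Q(he)+\alpha/8\quad(h\in\HH),
\end{equation}
with $g_t=0$ if the program is infeasible. The minimizer is unique by strict convexity. Hence permuting $x_1,\dots,x_t$ permutes the coordinates of $g_t$ in the same way.

The program does not use the stream labels, so a new input can take the place of $x_t$. Let $\gamma_t(x)$ be the last coordinate of the solution for $x_1,\dots,x_{t-1},x$, and set
\[
\bar g(x)=\avg_t\gamma_t(x),\qquad B(h)=\avg_tP_t(hg_t)-Q(he).
\]
Label the $i$th stream point by $r=\sum_{t\ge\max(i,n+1)}g_t(i)/t\in[0,1]$, and each reference point by $r=-e$. Then $B(h)$ is three times the average of $hr$ over these $3n$ points. So one call maximizes $B$ to within $9\eps$.

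For a finite measure $\rho$, let $\Var_\rho(G\mid\Pi)=\sum_{A\in\Pi}\rho(A\cap G)\rho(A\setminus G)/\rho(A)$, omitting null cells. This is the squared $L^2(\rho)$ distance from $\chi_G$ to the functions that are constant on each cell.

\begin{figure}[t]
\noindent\textbf{Algorithm 1:} \alg\\[2pt]
\fbox{\parbox{0.97\textwidth}{
\textbf{Given:} $f_0$, an $\eps$-auditor, $m$ examples, and $\alpha,\kappa,\pi$.

\medskip
\textbf{Stage 1.} Start from the empty transcript and repeat:
\begin{itemize}
\item Compute every $g_t$. Find a test $h$ that maximizes $B$ to within $9\eps$.
\item If $B(h)\le\alpha/4$, fix the current $\bar g$ and go to Stage 2. Otherwise add $h$ to $\HH$.
\item Let $\hat g_t$ be the coordinatewise maximum of all solutions $g_t$ computed so far. Let $\rho$ be the measure $\rho(S)=\avg_tP_t(\hat g_t\chi_S)$.
\item For $j=1,\dots,J$: while some level set $G$ of $h$ has $\Var_\rho(G\mid\Pi_j)>W2^{-j}$, add $G$ to $\LL_j$.
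\end{itemize}
\textbf{Stage 2.} Let $z_u$ be $\bar g-2u$ clipped to $[0,1]$, and let $\lambda_p=\alpha/4+(12+10p)\eps$. Start from $u=0$. For each phase $p=1,\dots,\Lambda$, take a fresh batch with empirical distribution $\hat P$ and repeat:
\begin{itemize}
\item Find a test $h$ that maximizes $\hat P(h(z_u-e))$ to within $3\eps$.
\item If $\hat P(h(z_u-e))\le\lambda_{p-1}+6\eps$, end the phase. Otherwise set $u\gets u+\eps h$.
\end{itemize}
\textbf{Return} $f=\bar f_0+\sigma z_u$.
}}
\end{figure}

The output of Algorithm 1 is deterministic. It depends on $x$ only through $f_0(x)$ and the values at $x$ of the returned hypotheses. Evaluating it takes $n$ convex programs in at most $2n$ variables. We treat convex minimization as exact.

\subsection{Formal guarantees of \alg}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\C\subseteq[-1,1]^\X$ have pseudo-dimension at most $d$ and dual shatter bound $\pi$. Let $0<\alpha\le\kappa\le1$, $\er(f_0)\le\kappa$ and $\delta\in(0,1)$, and let $m\ge2$ satisfy
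\begin{equation}\label{eq:m}
m\ge C_0\,\frac{(d\log m+\log(1/\delta))\log^3m}{\alpha^2}.
\end{equation}
Let $k$ be the largest integer in $[1,\kappa/\alpha]$ with $\pi(k)\le\kappa m$, or $1$ if there is none. With probability at least $1-\delta$, Algorithm 1 returns a $(\C,\alpha)$-multiaccurate predictor after
\[
T=O\Bigl(\frac{\kappa^2}{k\alpha^2}\log^9m\Bigr)
\]
calls to a $\Theta(\alpha/\log m)$-auditor. All implied constants are absolute.
\end{theorem}

When $\pi(k)=Ak^s$, we have $k\ge\frac12\min\{\kappa/\alpha,(\kappa m/A)^{1/s}\}$, which gives the following.

\begin{corollary}\label{cor}
If $\pi(k)=Ak^s$, then $T=O\Bigl(\Bigl[\dfrac\kappa\alpha+\dfrac{\kappa^2}{\alpha^2}\Bigl(\dfrac A{\kappa m}\Bigr)^{1/s}\Bigr]\log^9m\Bigr)$.
\end{corollary}

\paragraph{Do no harm.}
The do-no-harm guarantee of \cite[Theorem 3]{KGZ} is retained at constant extra cost. Run Algorithm 1 on the class $\{c\chi_{\X_0}+c'\chi_{\X_1}:c,c'\in\C\cup\{0\}\}$. It has pseudo-dimension at most $2d+2$ and dual shatter bound $2\pi$, and it can be audited with two calls. The output is then multiaccurate on each of $\X_0$ and $\X_1$, which is all that the proof in \cite{KGZ} uses. Thus, if $\pm\chi_S\in\C$, the classification errors conditional on $S$ satisfy $\er_S(f)\le3\,\er_S(f_0)+4\alpha/\Pr[S]$.

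\paragraph{Optimality.}
Both terms of Corollary~\ref{cor} are needed.

\begin{theorem}\label{thm:lower}
For every integer $s\ge1$ there is $C_s$ such that the following holds whenever $C_s\alpha\le\kappa\le1$ and $m\ge\kappa/\alpha^2$. Suppose a randomized post-processor uses $m$ samples and at most $T$ calls to a $0$-auditor. Suppose it returns a $(\C,\alpha)$-multiaccurate predictor with probability at least $2/3$ whenever $\er(f_0)\le\kappa$ and $\C$ has pseudo-dimension at most $7s$ and dual shatter bound $10s\,k^s$. Then
\[
T=\Omega\Bigl(\frac\kappa\alpha+\frac{\kappa^2}{\alpha^2}(\kappa m)^{-1/s}\Bigr).
\]
This holds even if the post-processor knows the distribution of $x$.
\end{theorem}

In particular, neither exact auditing nor unlimited unlabeled data improves the worst-case tradeoff by more than logarithmic factors. The proofs are in the appendices.

\section{Discussion}

\subsection{Related works}
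The quadratic bound on the number of iterations goes back to \cite{TTV,HKRR,KGZ}. Much later work concerns samples. Game-dynamics and online methods reach near-optimal sample sizes by enumerating the class or a cover of it \cite{HJZ,NR}. Buzaglo and Hazan \cite{BH} obtain regret $\tilde O(\sqrt{dT})$ for Boolean classes on i.i.d.\ inputs, with one oracle call per round. Okoroafor \cite{Oko} proves a high-probability version and applies it to multicalibration. The usual reduction from multiaccuracy to online learning (see \cite{OKK}) then gives the second row of Table~\ref{tab}. We therefore do not claim the sample size $\tilde O(d/\alpha^2)$ by itself as new. Our contribution is the number of calls at that sample size and at every larger one.

The closest work is \cite{AGHM}, from which we take the idea of predicting on the cells of the returned hypotheses and counting those cells by duality. Under the weak-learning assumption with edge $\gamma$, it reaches constant error with $\tilde O(1/\gamma)$ calls. Its sample bound contains the term $\gamma^{-s}$, where $s$ is the dual VC dimension. That task is a special case of multiaccuracy: if every reweighting of $\D$ admits edge $\gamma$ in a symmetric class, then reweighting by $|f-y|$ shows that $\alpha$-multiaccuracy forces $\E|f-y|\le\alpha/\gamma$.

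The same paper shows that weighted votes of halfspaces in $\mathbb R^s$ need $\tilde\Omega(\gamma^{-2+2/(s+1)})$ terms. This exponent also governs linear greedy approximation by halfspaces \cite{SX}. For $s\ge2$, Corollary~\ref{cor} gives a smaller power even at the smallest sample size. Prairie and Tan \cite{PT} save calls under a different assumption, closure of the target class under XOR.

Several of our tools are borrowed. Entropy minimization subject to all past hypotheses is totally corrective boosting \cite{WLR}. Solving a program on each prefix and reading off the last coordinate appears in online packing \cite{KRTV}. Averaging a symmetric rule over prefixes, and analyzing it with a forward and a backward martingale, follows Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. Stage 2 is a form of iterative localization \cite{FKT}. The lower bound adapts Freund's use of random hypotheses \cite{Fre} to classes of bounded dimension.

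\subsection{Conclusion}
Samples can replace auditor calls at a rate set by the dual shatter function, until about $\kappa/\alpha$ calls remain. The result has limits. The upper bound assumes a proper auditor with additive accuracy, and it uses pseudo-dimension where \cite{KGZ} allow any measure that gives uniform convergence. It leaves open the range $\kappa/\alpha^2\le m\le1/\alpha^2$ for small $\kappa$. The lower bound is for the worst class accessed as a black box, and a specific known class may be easier. Finally, our logarithmic factors are large and our predictor is costlier to evaluate than that of \cite{KGZ}. It would be useful to attain the same tradeoff with a simpler predictor.

\appendix

\paragraph{Appendix notation.}
A sequence $u=(h_1,\dots,h_r)$ of tests is identified with the function $\eps\sum_ih_i$, and $|u|=r$ is its length. Put $L=12d\ln m+\ln(100/\delta)$. For large enough $C_0$, condition \eqref{eq:m} gives
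\[
n\eps^2\ge18L,\qquad m\le2\Lambda n,\qquad 3/\eps\le m,\qquad J+1\le\Lambda .
\]

\section{Analysis of Algorithm 1}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
Under \eqref{eq:m}, with probability at least $1-\delta$, Algorithm 1 makes $O(\Lambda^9\kappa^2/(k\alpha^2))$ calls and returns a $(\C,\alpha)$-multiaccurate predictor.
\end{theorem*}

\subsection{Sampling estimates}

We first reduce to a finite population. It suffices to prove the following claim.

\begin{quote}
$(*)$ Let $P$ be uniform on a list $Z$ of $m^2$ examples with $Pe\le\kappa+\eps$. Run Algorithm 1 on $m$ independent draws from $P$. With probability at least $1-\delta/10$, the bound on calls holds and $P(h(z_u-e))\le\alpha/2$ for every test $h$.
\end{quote}

To deduce the theorem, draw $Z\sim\D^{m^2}$. By Hoeffding's inequality, $Pe\le\kappa+\eps$ except with probability $\delta/10$. The $m$ sampled positions are distinct with probability at least $1/2$, independently of $Z$. Condition on their being distinct. The conclusion of $(*)$ then fails with probability at most $2\delta/5$. Moreover, the sample has law $\D^m$, and the other $m^2-m$ examples are i.i.d.\ and independent of the output $f$.

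For fixed $f$, the class $\{c\cdot(f-y)\}$ has Rademacher complexity at most that of $\C$. So the pseudo-dimension bound and \eqref{eq:m} give uniform convergence to within $\eps$ on those other examples, except with probability $\delta/2$. Removing the $m$ sampled examples changes an average by at most $2/m\le\eps$, and undoing the rounding costs $\eps$. Hence $\E_\D[c(f-y)]\le\alpha/2+3\eps\le\alpha$ for all $c\in\C$.

\medskip
We now fix $Z$, prove $(*)$, and identify functions with their restrictions to $Z$. By Sauer's lemma there are at most $(2m^2/\eps+1)^d\le m^{3d}$ tests. A \emph{symbol} is a test, a pair consisting of a level set of a test and an index $j\le\Lambda$, or a separator. There are at most $m^{6d}$ symbols, so
\begin{equation}\label{eq:union}
m^6\sum_{\text{nonempty words }\omega}\exp(-|\omega|L)\le\delta/50 .
\end{equation}
Thus we can afford $m^6$ bad events of probability $\exp(-|\omega|L)$ for each word $\omega$.

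\begin{lemma}\label{lem:events}
With probability at least $1-2\delta/50$, the following hold for all $t$.
\begin{enumerate}
\item[(a)] If $h$ is a test or the constant $1$, then $P_t(he)$ and $Q(he)$ are within $\eps$ of $P(he)$.
\item[(b)] For every $i\ge1$ and every partition $\Pi$ generated by $\X_1$ and at most $i$ level sets of tests,
\[
\sum_{A\in\Pi}\Bigl(\sqrt{P_t(e\chi_A)}-\sqrt{Q(e\chi_A)}\Bigr)^2\le12\,\frac{\pi(i)\Lambda+iL}n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Hoeffding's inequality and \eqref{eq:union}. For (b), classify an example by its cell if $e=1$, and put all examples with $e=0$ in one more category. There are $N\le3\pi(i)$ categories. The empirical law $\hat p$ of $n'$ draws from a law $p$ on $N$ categories satisfies $\Pr[\mathrm{KL}(\hat p\|p)>a]\le(n'+1)^N\exp(-n'a)$ \cite[Theorem 11.2.1]{CT}. For $n\le n'\le2n$ and $a=(3\pi(i)\Lambda+iL)/n$, this is at most $\exp(-iL)$. Apply \eqref{eq:union}, describing $\Pi$ by a word padded to length $i$. Since $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p)$, the triangle inequality bounds the sum in (b) by $4a$.
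\end{proof}

\begin{lemma}\label{lem:lip}
For each example in $Z$, fix a $1$-Lipschitz function $\zeta:\mathbb R\to\mathbb R$ with $\zeta(0)=0$. Let $\hat P$ be the empirical distribution of at least $n$ independent draws from $P$. Except with probability $4m^2\exp(-L)$,
\[
|(\hat P-P)\,\zeta(u)|\le\eps^2|u|\qquad\text{for all $u$ with }|u|\le2m^2 .
\]
\end{lemma}
\begin{proof}
Fix $r=|u|$ and the sign of the deviation. Symmetrization, the contraction inequality and the maximal inequality for finitely many tests \cite{BLM} bound the expected supremum by $2\eps r\sqrt{2L/n}$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\eps r\sqrt{2L/n}$ with probability at most $\exp(-L)$. The total is at most $\eps^2r$. Take a union bound over $r$ and the sign.
\end{proof}

We use this lemma $n+\Lambda\le m$ times, with total failure probability below $\delta/50$.

\subsection{Convergence of the first stage}

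The function $\phi$ is jointly convex and homogeneous, and therefore subadditive. It also satisfies
\begin{equation}\label{eq:phi}
\phi(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad\text{and}\qquad \phi(a,b)\le9\Lambda(\sqrt a-\sqrt b)^2\ \text{ if }a\le nb .
\end{equation}
The first bound follows from $\ln\sqrt{b/a}\le\sqrt{b/a}-1$. For the second, use $\phi\le(a-b)^2/b$ when $a\le4b$. When $a>4b$, use $\phi\le a\ln n$ and $(\sqrt a-\sqrt b)^2\ge a/4$.

In this subsection we assume the event of Lemma~\ref{lem:events}. By part (a), the vector $e$ of true mistakes is feasible for \eqref{eq:program} in every round. Let $V_i\ge0$ be the value of $\avg_tR_t(g_t)$ in round $i$.

\begin{lemma}\label{lem:move}
Let $g_t$ and $g'_t$ be the solutions in rounds $i<i'$, and let $\Pi_j$ be the partitions at the start of round $i$. Put
\[
\eta_j^2=\avg_t\sum_{A\in\Pi_j}\Bigl(\sqrt{P_t(g_t\chi_A)}-\sqrt{P_t(g'_t\chi_A)}\Bigr)^2\quad(j\le J),\qquad \eta_{J+1}^2=\avg_tP_t\bigl(\sqrt{g_t}-\sqrt{g'_t}\bigr)^2 .
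\]
Then $\eta_{J+1}^2+\sum_{j\le J}2^{J-j}\eta_j^2\le2(V_{i'}-V_i)$.
\end{lemma}
\begin{proof}
Let $R_t$ be the objective in round $i$. By subadditivity, refining the partitions can only increase it, so $V_{i'}\ge\avg_tR_t(g'_t)$. The midpoint of $g_t$ and $g'_t$ is feasible in round $i$. Hence
\[
R_t(g'_t)-R_t(g_t)\ge R_t(g'_t)+R_t(g_t)-2R_t\bigl((g_t+g'_t)/2\bigr).
\]
With $\bar a=(a+a')/2$, inequality \eqref{eq:phi} gives
\[
\phi(a,b)+\phi(a',b)-2\phi(\bar a,b)=\phi(a,\bar a)+\phi(a',\bar a)\ge\tfrac12(\sqrt a-\sqrt{a'})^2 .
\]
Apply this to each term of $R_t$ and average over $t$.
\end{proof}

Let $V^*=800\kappa\Lambda$, so that $W=4\Lambda^2V^*$. Call the lists \emph{short} if $|\LL_j|\le2^{j-1}\Lambda$ for all $j$.

\begin{lemma}\label{lem:short}
If the lists are short at the start of round $i$, then $V_i\le V^*$. In each of the first $m^2$ rounds, $\rho$ has mass at most $W$ and the lists remain short.
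\end{lemma}
\begin{proof}
\emph{The value.} We bound $R_t(e)$. Its first term is at most $2\kappa\ln(1/\kappa)+\kappa\le3\kappa\Lambda$. This is the only term if $J=0$. Suppose $J\ge1$. Then $\Pi_j$ is generated by $\X_1$ and at most $k_j=2^j\Lambda$ level sets, and $k_J\le k/\Lambda^3$. The added terms $P_t(A)/n$ sum to $1/n$, and they ensure the condition $a\le nb$ in \eqref{eq:phi}. By Lemma~\ref{lem:events}(b), the inner sum at level $j$ is therefore at most
\[
9\Lambda\Bigl(24\,\frac{\pi(k_j)\Lambda+k_jL}n+\frac2n\Bigr)\le234\Lambda\,\frac{\pi(k_j)\Lambda+k_jL}n .
\]
We have $2^{J-j}k_j=k_J$, and $2^{J-j}\pi(k_j)\le k_J\pi(k)/k\le\kappa m/\Lambda^3$. Also $kL/n\le(\kappa/\alpha)\eps^2\le\kappa$. So the $J\le\Lambda$ levels contribute at most $234(\kappa m/n+kL/n)\le702\kappa\Lambda$. Thus $V_i\le V^*$.

\emph{The mass.} We use induction on $i\le m^2$. Suppose the lists are short at the start of round $i$, so that $0\le V_1\le\dots\le V_i\le V^*$. Let $F_a=(\sqrt{g_t})_t$ in round $a$, and use the norm $\|F\|^2=\avg_tP_tF^2$. Lemma~\ref{lem:move} gives $\|F_b-F_a\|^2\le2(V_b-V_a)$ for $a<b$.

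We apply the Rademacher--Menshov argument. Each $F_a-F_1$ is a sum of increments over dyadic intervals, with at most one interval of each of at most $\Lambda$ lengths. For a fixed length, the largest increment is pointwise at most the square root of the sum of all squared increments of that length. That square root has norm at most $\sqrt{2V^*}$, because the differences of $V$ telescope. Hence
\[
\sqrt{\rho(\X)}=\Bigl\|\max_{a\le i}F_a\Bigr\|\le\sqrt{2\kappa}+\Lambda\sqrt{2V^*}\le\sqrt W .
\]

\emph{The lists.} Consider the entropy $\sum_{A\in\Pi_j}\rho(A)\ln(\rho(\X)/\rho(A))$. Through round $i$ it lies in $[0,W\Lambda]$, since $\rho$ is supported on at most $2n$ points. It does not decrease when $\Pi_j$ is refined. Nor does it decrease when $\rho$ grows, as its derivative in $\rho(A)$ is $\ln(\rho(\X)/\rho(A))\ge0$. The binary entropy of $q$ is at least $2q(1-q)$, so adding $G$ to $\LL_j$ raises it by at least $2\Var_\rho(G\mid\Pi_j)>W2^{1-j}$. Therefore $|\LL_j|\le2^{j-1}\Lambda$ at the end of round $i$.
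\end{proof}

\begin{lemma}\label{lem:rounds}
Stage 1 stops after $O(\Lambda^9\kappa^2/(k\alpha^2))$ calls. The length of its final transcript obeys the same bound and is less than $m^2$.
\end{lemma}
\begin{proof}
Consider the first $m^2$ rounds. By Lemma~\ref{lem:short}, they add at most $k$ level sets in total. Take a round $i$ that neither stops nor adds a level set. Let $h$ be its test, let $g_t,g'_t$ be the solutions in rounds $i$ and $i+1$, and put $\Gamma=V_{i+1}-V_i$. Since $B(h)>\alpha/4$ and $g'_t$ satisfies the new constraint,
\begin{equation}\label{eq:gap}
\avg_tP_t(h(g_t-g'_t))>\alpha/8 .
\end{equation}

For $1\le j\le J$, let $h_j$ be the conditional mean of $h$ given $\Pi_j$ under $\rho$, set to zero on null cells. Let $h_0=0$ and $h_{J+1}=h$. No level set was added and $\sigma$ is constant on cells, so \eqref{eq:test} and the triangle inequality give $\rho(h-h_j)^2\le4W2^{-j}$. This also holds for $j=0$, since $\rho(\X)\le W$. The differences $\Delta_j=h_j-h_{j-1}$, for $1\le j\le J+1$, sum to $h$. They satisfy $|\Delta_j|\le2$ and, by orthogonality,
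\[
\rho\Delta_j^2\le\rho(h-h_{j-1})^2\le8W2^{-j}.
\]

Apply the identity $a-a'=2\sqrt a(\sqrt a-\sqrt{a'})-(\sqrt a-\sqrt{a'})^2$ to the cell masses when $j\le J$, and to individual coordinates when $j=J+1$. As $g_t\le\hat g_t$, Cauchy--Schwarz gives
\[
\avg_tP_t(\Delta_j(g_t-g'_t))\le2\sqrt{8W2^{-j}}\,\eta_j+2\eta_j^2 .
\]
Lemma~\ref{lem:move} implies $\sum_{j\le J+1}2^{-j}\eta_j^2\le2^{1-J}\Gamma$ and $\sum_{j\le J+1}\eta_j^2\le2\Gamma$. Sum over $j$, and use \eqref{eq:gap} and Cauchy--Schwarz again, to obtain
\[
\alpha/8<8\sqrt{W\Lambda2^{-J}\Gamma}+4\Gamma .
\]
So $\Gamma=\Omega(\min\{\alpha,\ 2^J\alpha^2/(W\Lambda)\})$. The values $V_i$ are nondecreasing and at most $V^*$. The number of such rounds is thus
\[
O\Bigl(\frac{\kappa\Lambda}\alpha+\frac{\kappa^2\Lambda^5}{2^J\alpha^2}\Bigr).
\]
Now use $2^J\ge k/(2\Lambda^4)$ and $k\le\kappa/\alpha\le\kappa^2/(k\alpha^2)$. The number of rounds and the length of the transcript are both $O(\Lambda^9\kappa^2/(k\alpha^2))$. By \eqref{eq:m}, this is less than $m^2$ when $C_0$ is large. So the stage does stop within the rounds considered.
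\end{proof}

\subsection{From the stream to the population}

The function $\bar g$ need not be multiaccurate under $P$. We show that little work remains, as measured by a concave potential. For an example $(x,y)$, define
\[
\psi(a)=\min_{z\in[0,1]}\bigl\{a(z-e)+\tfrac14(z-\bar g(x))^2\bigr\},\qquad\text{and put}\qquad\Psi(u)=P\,\psi(u).
\]
At $a=u(x)$ the minimizer is $z_u(x)$. The function $\psi$ is concave with $\psi(0)=0$. Its derivative is the minimizer minus $e$, which is bounded by $1$ in absolute value and is $2$-Lipschitz in $a$. Hence, pointwise,
\begin{equation}\label{eq:smooth}
w(z_u-e)-w^2\le\psi(u+w)-\psi(u)\le w(z_u-e).
\end{equation}

\begin{lemma}\label{lem:transfer}
Outside the failure events of Lemmas~\ref{lem:events} and~\ref{lem:lip} and a further event of probability $\delta/50$, every transcript $\tau$ and every $u$ with $|u|\le m^2$ satisfy
\[
\Psi(u)\le B(u)+3\eps^2|u|+\eps^2|\tau| .
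\]
Here $\Psi$ and $B$ are those defined by $\tau$, and $B$ is extended linearly.
\end{lemma}
\begin{proof}
The case $|u|=0$ is trivial. Fix $\tau$ and a nonempty $u$ in advance, and condition on the reference batch. For $v\in[0,1]$ let
\[
Y(x,v)=u_+(x)v+u_-(x)(1-v)=u(x)v+u_-(x)\ \ge0 .
\]
Define
\[
\xi_t=\ln\bigl(1+Y(x_t,\gamma_t(x_t))\bigr),\qquad a_t=P\,\frac{Y(\cdot,\gamma_t)}{1+Y(\cdot,\gamma_t)},\qquad b_t=P_t\,Y(\cdot,g_t).
\]

\emph{Forward in time.} Given $x_1,\dots,x_{t-1}$, the function $\gamma_t$ is fixed and $x_t$ is a fresh draw. So $\exp(-\xi_t)$ has conditional mean $1-a_t\le\exp(-a_t)$. It follows that $\E\exp\sum_t(a_t-\xi_t)\le1$.

\emph{Backward in time.} Condition on the multiset $\{x_1,\dots,x_t\}$ and on $x_{t+1},\dots,x_{2n}$. By the symmetry of \eqref{eq:program}, this determines $b_t$, as well as $\xi_{t'}$ and $b_{t'}$ for all $t'>t$. The point $x_t$ is uniform in the multiset, and $\gamma_t(x_t)=g_t(t)$. So $\exp(\xi_t)$ has conditional mean $1+b_t\le\exp(b_t)$. Taking these conditional means for $t=n+1,n+2,\dots$ in turn gives $\E\exp\sum_t(\xi_t-b_t)\le1$.

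The pair $(\tau,u)$ is described by a word of length $|\tau|+|u|+1$. Apply Markov's inequality to both bounds, and then \eqref{eq:union}. Except with probability $\delta/50$, all pairs satisfy
\begin{equation}\label{eq:ab}
\avg_ta_t\le\avg_tb_t+\frac{2(|\tau|+|u|+1)L}n\le\avg_tb_t+\eps^2(|\tau|+|u|).
\end{equation}

Next we relate $a_t$ to $\Psi$. Writing $Y=Y(x,v)$, we claim that
\[
\min_{z\in[0,1]}\bigl\{Y(x,z)+\tfrac14(z-v)^2\bigr\}\le\frac Y{1+Y}.
\]
To see this, move $v$ a fraction $\theta=\min(2Y,1)$ of the way to an endpoint of $[0,1]$ at which $Y(x,\cdot)$ vanishes. The objective is then at most $(1-\theta)Y+\theta^2/4$. This equals $Y-Y^2$ if $Y\le1/2$ and $1/4$ otherwise, which proves the claim.

The minimum above is convex in $v$, and $\bar g=\avg_t\gamma_t$. Jensen's inequality and the definition of $b_t$ give
\[
\Psi(u)+P(ue)+Pu_-\le\avg_ta_t,\qquad \avg_tb_t=B(u)+Q(ue)+\avg_tP_tu_- .
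\]
Finally, $(Q-P)(ue)\le\eps^2|u|$ by Lemma~\ref{lem:events}(a), and $(P_t-P)u_-\le\eps^2|u|$ by Lemma~\ref{lem:lip} with $\zeta(a)=a_-$. Substitute these into \eqref{eq:ab}.
\end{proof}

The lemma holds for all transcripts at once, so it applies to the one that Stage 1 selects. Its bound does not involve the number of cells.

\subsection{Convergence of the second stage}

Let $\tau$ be the final transcript of Stage 1, and put $r_p=\lfloor|\tau|/2^p\rfloor<m^2$.

\begin{lemma}\label{lem:phases}
Outside the failure events above, phase $p\ge1$ makes at most $r_{p-1}/4$ updates. After $p\ge0$ phases,
\begin{equation}\label{eq:inv}
\Psi(u+w)-\Psi(u)\le\eps\lambda_p|w|+\eps^2r_p\qquad\text{for all $w$ with }|w|\le m^2 .
\end{equation}
\end{lemma}
\begin{proof}
When Stage 1 stops, every test has $B(h)\le\alpha/4+9\eps$. So Lemma~\ref{lem:transfer} gives \eqref{eq:inv} for $p=0$.

Let $u$ be the value at the start of phase $p$. Put $F(w)=\Psi(u+w)-\Psi(u)$, and let $\hat F$ be the same quantity under $\hat P$. The batch is independent of $u$ and $\bar g$. Lemma~\ref{lem:lip}, with $\zeta(a)=\psi(u+a)-\psi(u)$, therefore gives
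\[
|\hat F(w)-F(w)|\le\eps^2|w|\qquad\text{for }|w|\le2m^2 .
\]
By \eqref{eq:smooth}, each update raises $\hat F$ by at least $\eps(\lambda_{p-1}+5\eps)$. After $r\le m^2$ updates, the induction hypothesis yields
\[
\eps(\lambda_{p-1}+5\eps)r\le\eps\lambda_{p-1}r+\eps^2r_{p-1}+\eps^2r .
\]
Thus $r\le r_{p-1}/4<m^2/4$. So the phase ends, having added some $w^*$ with $|w^*|\le r_{p-1}/4$.

At that point every test has $\hat P(h(z_{u+w^*}-e))\le\lambda_{p-1}+9\eps$. The upper bound in \eqref{eq:smooth} gives $\hat F(w^*+w)-\hat F(w^*)\le\eps(\lambda_{p-1}+9\eps)|w|$. For $|w|\le m^2$, we conclude that
\[
F(w^*+w)-F(w^*)\le\eps(\lambda_{p-1}+10\eps)|w|+2\eps^2|w^*| .
\]
The integer $2|w^*|$ is at most $\lfloor r_{p-1}/2\rfloor=r_p$. This proves \eqref{eq:inv}.
\end{proof}

\begin{proof}[Proof of $(*)$ and Theorem~\ref{thm:main}]
The failure events have total probability at most $4\delta/50\le\delta/10$. Outside them, Stage 2 makes at most $\Lambda+|\tau|/2$ calls, so Lemma~\ref{lem:rounds} bounds the total. Since $r_\Lambda=0$, we may apply \eqref{eq:inv} and \eqref{eq:smooth} with $w=\eps h$. For every test $h$, this gives
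\[
P(h(z_u-e))\le\lambda_\Lambda+\eps\le\alpha/4+23\Lambda\eps\le\alpha/2 .\qedhere
\]
\end{proof}

\section{The lower bound on auditor calls}

\begin{theorem*}[Restatement of Theorem~\ref{thm:lower}]
Let $\beta=\alpha/\kappa$ be small enough in terms of $s$, and let $M=\kappa m\ge\beta^{-2}$. A post-processor as in Theorem~\ref{thm:lower} has $T=\Omega(\beta^{-1}+\beta^{-2}M^{-1/s})$.
\end{theorem*}

\paragraph{The instance.}
Let $q_0$ be the least even integer that is at least $(20M)^{1/s}$. We choose $q,w,N$ as follows.
\begin{enumerate}
\item[(i)] If $q_0>1/(25\beta)$, let $q$ be the largest even integer at most $1/(25\beta)$, and let $w=1$ and $N=\lceil20M\rceil$.
\item[(ii)] Otherwise let $q=q_0$, $w=\lfloor(25q\beta)^{-2}\rfloor\ge1$ and $N=q^s$. This case forces $s\ge3$.
\end{enumerate}
Put $K=wq$. Since $M^{1/s}\le q_0\le22M^{1/s}$, in both cases
\[
K=\Omega(\beta^{-1}+\beta^{-2}M^{-1/s}),\qquad K\beta\le\sqrt w/25,\qquad N\ge20M,\qquad K\le N/q .
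\]
Also $q\to\infty$ as $\beta\to0$, uniformly in $M$.

Let $\X=\{0,1,\dots,N\}$. The point $0$ has mass $1-\kappa$, and each other point has mass $\kappa/N$. Give each $x\ge1$ an independent uniform string $(\omega_1(x),\dots,\omega_w(x))\in[q]^w$. The class $\C$ consists of the functions $\pm\chi_{G_{i,a}}$ for the $K$ sets $G_{i,a}=\{x\ge1:\omega_i(x)=a\}$.

Let $\nu(a)=1$ for $a\le q/2$, and $\nu(a)=-1$ otherwise. Put $S=\sum_{i,a}\nu(a)\chi_{G_{i,a}}$, and let $y=1$ exactly when $S(x)>0$. Finally, let $f_0(0)=0$ and $f_0=1/2$ elsewhere. Both the classification error and the cross-entropy loss of $f_0$ are at most $\kappa$.

\begin{lemma}\label{lem:class}
With probability at least $9/10$, the class $\C$ has pseudo-dimension at most $7s$ and dual shatter bound $10s\,k^s$.
\end{lemma}
\begin{proof}
The nontrivial level sets are the sets $G_{i,a}$ and their complements. In case (i) the sets $G_{i,a}$ are disjoint. So they have VC dimension at most $1$, and $k$ of them generate at most $k+1$ cells.

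Consider case (ii). For $k\ge q$ there are at most $N+1\le2k^s$ cells. Now fix $k<q$ distinct sets. At most $2k^s$ cells lie in $s$ or fewer of them. Every other cell contains a point that lies in at least $s+1$ of them. The number of such points is binomial with mean at most $N(k/q)^{s+1}=k^{s+1}/q$. Writing $\mathrm e$ for Euler's number, the probability that it reaches $8sk^s$ is at most
\[
\Bigl(\frac{\mathrm ek}{8sq}\Bigr)^{8sk^s}\le\Bigl(\frac k{\mathrm eq}\Bigr)^{8sk^2}\le q^{-8sk}.
\]
The last step uses that $(k/(\mathrm eq))^k$ decreases on $[1,q]$. There are at most $K^k\le q^{sk}$ choices of sets. So the dual shatter bound fails with probability at most $\sum_{k\ge1}q^{-7sk}\le1/q$.

The number of coordinates on which $s$ given points all agree is binomial with mean $wq^{1-s}\le1/q$. It exceeds $s^2$ with probability at most $q^{-s^2-1}$. There are at most $q^{s^2}$ choices of points. So, except with probability $1/q$, any $s$ points lie together in at most $s^2$ sets. A shattered set of size $r\ge s$ then has $2^{r-s}\le s^2$, and the VC dimension of the sets is at most $3s$.

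In either case, $r$ points pseudo-shattered by $\C$ require $2^r\le2\sum_{i\le3s}\binom ri$. This gives $r\le6s+1\le7s$.
\end{proof}

\begin{lemma}\label{lem:fail}
A post-processor with $T\le K/16$ calls succeeds on the random instance with probability at most $1/5$.
\end{lemma}
\begin{proof}
Since $-S$ is a sum of $K$ members of $\C$, a multiaccurate $f$ satisfies
\begin{equation}\label{eq:need}
\sum_{x=1}^NS(x)(y(x)-f(x))\le NK\beta\le N\sqrt w/25 .
\end{equation}
Every term on the left is nonnegative.

By Markov's inequality, with probability at least $9/10$ the sample misses a set $U\subseteq[N]$ of at least $N/2$ points. Condition on such a sample, on the strings outside $U$, and on the coins of the post-processor. The strings in $U$ remain independent and uniform.

We may assume that exactly $T$ calls are made. Fix in advance a sequence of $T$ signed indices $(\pm,i,a)$. Let $f$ be the output when the corresponding functions are given as answers, with $f=0$ if that output is undefined. Then $f$ depends only on the $T$ revealed sets. The true output is one of these at most $(2K)^T$ predictors.

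For $x\in U$, let $\mu_i(x)$ be the conditional mean of $\nu(\omega_i(x))$ given the revealed sets, and let $\mu=\sum_i\mu_i$. Each $\mu_i(x)$ is a function of $\omega_i(x)$ with mean zero and values in $[-1,1]$. If $T_i$ sets in coordinate $i$ are revealed, then $\E\mu_i^2\le\E|\mu_i|\le2T_i/q$. So $\E\mu^2\le2T/q\le w/8$. Khintchine's inequality \cite{Sza} gives $\E|S|\ge\sqrt{w/2}$. Therefore
\[
\E[S_+-\mu_+]=\tfrac12\bigl(\E|S|-\E|\mu|\bigr)\ge\sqrt w/6 .
\]

Pointwise, $S(y-f)=S_+-Sf\ge(S_+-\mu_+)-f\cdot(S-\mu)$. We sum the two parts over $U$ separately.
\begin{itemize}
\item The sum of $S_+-\mu_+$ is a function of $|U|w$ independent symbols, and each symbol changes it by at most $4$. By McDiarmid's inequality, it falls $|U|\sqrt w/24$ below its mean with probability at most $\exp(-|U|/4608)$.
\item Given the revealed sets, $f$ is fixed. The sum of $f\cdot(S-\mu)$ then consists of $|U|w$ independent centered terms, each in an interval of length at most $2$. By Hoeffding's inequality, it exceeds $|U|\sqrt w/24$ with probability at most $\exp(-|U|/1152)$.
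\end{itemize}
Outside these two events, the left side of \eqref{eq:need} is at least $|U|\sqrt w/12\ge N\sqrt w/24$, so \eqref{eq:need} fails. A union bound over the sequences shows that the success probability is at most
\[
1/10+2(2K)^{K/16}\exp(-N/9216).
\]
We have $K\le N/q$ and $\ln(2K)\le(s+1)\ln q$. So the second term is at most $1/10$ once $q$ is large in terms of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the auditor return an exact maximizer. By Lemma~\ref{lem:class}, the post-processor succeeds on the random instance with probability at least $\frac9{10}\cdot\frac23>\frac15$. Lemma~\ref{lem:fail} then forces $T>K/16$. The distribution of $x$ is the same in all instances, so knowing it does not help.
\end{proof}

\end{document}
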